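\documentclass{scrartcl}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\def\PL{\mathrm{Pen}}
\def\BIC{\mathrm{BIC}}
\def\HH{\mathrm{H}}
\def\II{\mathrm{I}}
\def\EE{\mathbb{E}}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\let\emptyset\varnothing

\title{\textbf{The Limits of Marginal-based Pruning for Learning Binary Bayesian Networks using BIC}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In structure learning with the Bayesian Information Criterion (BIC), a
candidate parent set can be dropped when one of its subsets scores at least as
well. De Campos, Scanagatta, Corani and Zaffalon showed that the entropies of
single variables can certify this. For binary variables, we determine everything
that marginal frequencies can certify in this way, up to an absolute constant
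factor in the penalty. The entropy rule is not the limit: we give two further
rules, each of which can beat it by an unbounded factor. The three rules together
are the limit: whenever the marginals pass them with a constant margin, we
construct a data set with those marginals in which the parent set beats all its
subsets. We also find the worst-case in-degree on sparse data. If every variable,
with any number of states, differs from its mode in at most $m\geq 64$ of
$N\geq 2m$ rows, then some optimal network has fewer than
$\log_2 m-\log_2\log_2 m+4$ parents per node. This is within four parents of the
truth for all such $m$ and $N$, whereas the entropy bound can be $\log_2 m$ or more.
\end{abstract}

\section{Introduction}

A Bayesian network~\cite{pearl} represents a joint distribution by a directed
acyclic graph (DAG) and one conditional probability table per node. Exact
score-based methods for learning the graph usually begin by listing, for each of
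the $n$ variables, the parent sets that score better than all their subsets.
Searching the sets of size up to $k$ takes about $n^k/k!$ score evaluations, so
every unit removed from a bound on $k$ saves a factor of about $n/k$.

For the {\em Bayesian Information Criterion} (BIC)~\cite{schwarz} on $N$ rows, the
bound $k\leq\log_2N-\log_2\log_2N+O(1)$ is classical~\cite{tian,ji}. De Campos,
Scanagatta, Corani and Zaffalon~\cite{source} strengthened it by using the
entropies of both the child and the candidate parents. The fast versions of their
rules, and their in-degree bound, read only the marginal distribution of each
variable, and so apply before any parent set is scored. They close by
conjecturing that, special situations aside, no further bounds for BIC are to be
expected.

We ask how far such marginal-based pruning can go. Our first contribution is a
pair of new inequalities (Theorems~\ref{share} and~\ref{support}). The entropy
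rule looks at the child and one parent. The new inequalities show that the
marginals of the {\em other} parents also limit what that parent can contribute.
Our second and main contribution is a matching construction
(Theorems~\ref{extremal} and~\ref{complete}). For binary variables with arbitrary
marginals, it shows that the entropy rule and the two new rules decide, up to a
constant factor in the penalty, whether a parent set can beat all its subsets.
Hence no further rule of this kind can lower the resulting in-degree bound by more
than an absolute constant. Finally, for data in which each variable leaves its
mode in at most $m$ rows, with $64\leq m\leq N/2$, the worst-case in-degree of
optimal DAGs is $\log_2m-\log_2\log_2m+O(1)$ (Theorem~\ref{degree}). This is the
classical bound with $m$ in place of $N$.

Section~\ref{s2} fixes notation and Section~\ref{s3} recalls the known rules.
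Section~\ref{s4} proves the new rules and Section~\ref{s5} the lower bounds.
Section~\ref{s6} compares old and new bounds on examples, and Section~\ref{s7}
concludes.

\section{Structure learning of Bayesian networks}\label{s2}

A complete data set has $N\geq2$ rows. Each variable $X$ has a finite state space
$\Omega_X$ with $|\Omega_X|\geq2$, and $\Omega_\Pi$ is the joint space of a set
$\Pi$. Probabilities $P$, entropies $\HH$ and mutual informations $\II$ refer to
the empirical distribution unless another one is specified. We use natural
logarithms, since the base only rescales all scores. The score of a DAG is the sum
over its nodes $X$, with parent sets $\Pi$, of
\[
\BIC(X|\Pi)=-N\cdot\HH(X|\Pi)+\PL(X|\Pi),\qquad
\PL(X|\Pi)=-\frac{\ln N}{2}(|\Omega_X|-1)|\Omega_\Pi|\,.
\]
A DAG is {\em optimal} if its score is maximum. For binary variables and
$|\Pi|=k$ we have $|\PL(X|\Pi)|=2^{k-1}\ln N$.

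We label a most frequent state of each variable by $0$, and call $P(X\neq0)$ the
{\em frequency} of $X$. For a binary variable it is at most $1/2$ and carries the
same information as $\HH(X)$. The {\em gain} of a parent $Y\in\Pi$ of $X$ is
\[
g(Y)=\II(X;Y|\Pi\setminus\{Y\})=\HH(X|\Pi\setminus\{Y\})-\HH(X|\Pi)\,.
\]

\section{Pruning rules}\label{s3}

Replacing a parent set by a subset creates no cycle. Some optimal DAG therefore
takes the parents of every $X$ from the list~\cite{teyssier,ji}
\[
L_X=\{\Pi ~:~ \BIC(X|\Pi)>\BIC(X|\Pi')\text{ for all }\Pi'\subsetneq\Pi\}\,.
\]
In this paper, to {\em prune} $\Pi$ means to certify that $\Pi\notin L_X$. All
rules of~\cite{source} are of this kind. The following standard observation says
that the smallest gain decides membership up to a factor of two.

\begin{Lemma}\label{gain}
(a) If $N g(Y)\leq|\PL(X|\Pi)|/2$ for some $Y\in\Pi$, then $\Pi\notin L_X$.
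(b) If $N g(Y)\geq|\PL(X|\Pi)|$ for every $Y\in\Pi$, then $\Pi\in L_X$.
\end{Lemma}
\begin{proof}
Deleting $Y$ costs $Ng(Y)$ in log-likelihood and saves at least half of the
penalty. Deleting any set that contains $Y$ costs at least $Ng(Y)$ and saves less
than the whole penalty.
\end{proof}

Upper bounds on the gain thus give pruning rules.

\begin{Lemma}\label{old} (Lemma 4 and the proof of Theorem 2 in~\cite{source}.)
For $Y\in\Pi$ and $\Pi'\subseteq\Pi\setminus\{Y\}$, we have
$g(Y)\leq\min\{\HH(X|\Pi'),\HH(Y|\Pi')\}$.
\end{Lemma}

The case $\Pi'=\emptyset$ needs only marginals. It yields Theorem~3
of~\cite{source}, which for binary variables bounds the number of parents of $X$ by
\begin{equation}\label{oldbound}
\max_{Y\neq X}\left\lceil 1+\log_2\frac{N\min\{\HH(X),\HH(Y)\}}{\ln N}\right\rceil^+,
\end{equation}
where $\lceil\cdot\rceil^+$ rounds up to a non-negative integer. We know of no
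stronger in-degree bound from marginals in the literature.

The use of $\HH(X|\Pi')$ goes back to Suzuki~\cite{suzuki}. Tian~\cite{tian}
refined it by subtracting the entropy of $X$ given all remaining candidates, which
requires joint counts. Later work has adapted the entropy rules to near-optimal
networks~\cite{liao} and has derived bounds for the BDeu score~\cite{correia}.

\section{Novel pruning rules}\label{s4}

Let $h$ be the binary entropy function. Let $\eta(x)=x\ln(e/x)$, which is concave
and increasing on $[0,1]$. For $x,y\geq0$ put
\[
\phi(x,y)=(x+y)\,h\!\left(\frac{x}{x+y}\right)
=x\ln\left(1+\frac yx\right)+y\ln\left(1+\frac xy\right).
\]
Such expressions are extended to zero arguments by continuity.

\begin{Lemma}\label{phi}
\begin{enumerate}
\item[(i)] $\phi$ is symmetric, nondecreasing, concave and homogeneous of degree
one. In particular $\sum_r\phi(x_r,y_r)\leq\phi(\sum_rx_r,\sum_ry_r)$.
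\item[(ii)] $x\ln(1+y/x)\leq\phi(x,y)\leq x+x\ln(1+y/x)$. If $x\leq y$, then
$\phi(x,y)\geq x\ln(2+2y/x)\geq x$.
\item[(iii)] $h(x)=\phi(x,1-x)\leq\eta(x)\leq\phi(x,1)$ for $x\in[0,1]$.
\end{enumerate}
\end{Lemma}
\begin{proof}
For (i), $\phi$ is the perspective of the concave function $h$, and
$\partial\phi/\partial x=\ln(1+y/x)\geq0$. For (ii), use $0\leq\ln(1+t)\leq t$, and
$\ln(1+t)\geq t\ln2$ on $[0,1]$, with $t=x/y$. The first inequality of (iii)
follows from (ii). The second follows from $\phi(x,1)=x\ln(1/x)+(1+x)\ln(1+x)$ and
$(1+x)\ln(1+x)\geq x$.
\end{proof}

The first new bound concerns a group of parents. It holds for any distribution
and any numbers of states.

\begin{Theorem}\label{share}
Let $p,q\in(0,1]$. Let $X$ have frequency at most $p$, and let $S\subseteq\Pi$
consist of $j\geq1$ parents of frequency at most $q$. Then
\begin{equation}\label{eqshare}
\frac1j\sum_{Y\in S}g(Y)\leq\eta(p/j)+3\phi(p,q)+\min\{p,q\}\ln(|\Omega_X|-1)\,.
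\end{equation}
If $p=q$, then $3\phi(p,q)$ can be replaced by $2.35\,p$.
\end{Theorem}
\begin{proof}
Write $S=\{Y_1,\ldots,Y_j\}$ and $R_i=\Pi\setminus\{Y_i\}$. Let $U_i$ be the
indicator of $\{X\neq0,\,Y_i\neq0\}$, let $u_i=\EE U_i$, and let $u$ be the average
of the $u_i$. Then $u_i\leq\mu:=\min\{p,q\}$. By the chain rule,
\begin{equation}\label{split}
g(Y_i)\leq\II(X;Y_i|R_i,U_i)+\HH(U_i|R_i)\,.
\end{equation}

Consider the first term. The event $U_i=1$ contributes at most
$u_i\ln(|\Omega_X|-1)$. For a configuration $r$ of $R_i$, split the event
$\{R_i=r,U_i=0\}$ into the parts where both $X$ and $Y_i$ are zero, only $X$ is
nonzero, and only $Y_i$ is nonzero. Call their probabilities $z,a,b$, and put
$w=z+a+b$. This event contributes
\[
z\ln\frac{zw}{(z+a)(z+b)}+a\ln\frac{w}{z+a}+b\ln\frac{w}{z+b}\leq\phi(a,b)\,,
\]
because the three fractions are at most $1$, $1+b/a$ and $1+a/b$. Over all $r$,
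the values $a$ add up to at most $p-u_i$ and the values $b$ to at most $q-u_i$. By
Lemma~\ref{phi}(i), the first term of~\eqref{split} has average at most
$\phi(p-u,q-u)+\mu\ln(|\Omega_X|-1)$.

For the second term, let $W_i$ count the nonzero variables in
$S\setminus\{Y_i\}$. Then $\HH(U_i|R_i)\leq\HH(U_i|W_i)$. The event $W_i=0$
contributes to $\HH(U_i|W_i)$ at most $\phi(t_i,1-t_i)\leq\eta(t_i)$, where
$t_i=P(U_i=1,W_i=0)$. The $j$ events $\{U_i=1,W_i=0\}$ are disjoint and imply
$X\neq0$, so $\sum_it_i\leq p$. These contributions therefore have average at most
$\eta(p/j)$.

On $W_i\geq1$, we bound the entropy by the cross-entropy of the prediction that
gives $U_i=1$ the odds $\lambda W_i/j$, for a parameter $\lambda>0$. The
contribution is at most
\[
\EE\left[\mathbf 1_{W_i\geq1}\,U_i\ln\left(1+\frac{j}{\lambda W_i}\right)\right]
+\EE\ln\left(1+\frac{\lambda W_i}{j}\right).
\]
The last expectation is at most $\lambda\,\EE W_i/j\leq\lambda q$. Put
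$V=\frac1j\sum_iU_i$. If $U_i=1$ and $W_i\geq1$, then $jV=W_i+1\leq2W_i$. So the
first expectation, averaged over $i$, is at most
\[
\EE\left[V\ln\left(1+\frac{2}{\lambda V}\right)\right]
\leq u\ln\left(1+\frac{2p}{\lambda u}\right).
\]
Here we applied Jensen's inequality on the event $X\neq0$, outside which $V=0$.
The function $v\ln(1+c/v)$ is concave in $v$ and nondecreasing in both $v$ and $c$.

Altogether, the average gain is at most $\eta(p/j)+\mu\ln(|\Omega_X|-1)$ plus
\begin{equation}\label{rest}
u\ln\left(1+\frac{2p}{\lambda u}\right)+\lambda q+\phi(p-u,q-u)\,.
\end{equation}
Take $\lambda=\mu/q$. The three terms are then at most
$\mu\ln(1+2\max\{p,q\}/\mu)$, $\mu$ and $\phi(p,q)$, and by Lemma~\ref{phi}(ii)
each is at most $\phi(p,q)$. If $p=q$, take $\lambda=1/2$ instead. Since
$\phi(x,x)=x\ln4$ and $\ln x\leq x/e$, expression~\eqref{rest} becomes
\[
u\ln\left(\frac14+\frac pu\right)+\left(\frac12+\ln4\right)p
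\leq\left(\frac{5}{4e}+\frac12+\ln4\right)p<2.35\,p\,.\qedhere
\]
\end{proof}

To read the theorem, take $p=q$ small. Lemma~\ref{old} allows each parent a gain
of about $p\ln(1/p)$. The logarithm can be earned only on rows where that parent is
the sole nonzero member of $S$, and two parents cannot use the same row. They must
share it, which leaves an average of $(p/j)\ln(1/p)+O(p)$.

\begin{Corollary}\label{supersets}
In the setting of Theorem~\ref{share}, suppose that $N$ times the right-hand side
of~\eqref{eqshare} is at most $|\PL(X|\Pi)|/2$. Then neither $\Pi$ nor any of its
supersets is in $L_X$.
\end{Corollary}
\begin{proof}
The right-hand side does not depend on $\Pi\setminus S$, and $|\PL(X|\Pi)|$ grows
with $\Pi$. Apply Lemma~\ref{gain}(a) to the member of $S$ with the smallest gain.
\end{proof}

The second bound applies when the other parents are jointly rarer than the child
or than the parent under consideration.

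\begin{Theorem}\label{support}
Let $X$ and $Y\in\Pi$ be binary, with frequencies $p,q\in(0,1/2]$. Let
$\mu=\min\{p,q\}$, and let $Q$ be the sum of the frequencies of the other parents.
Then
\[
g(Y)\leq\mu\ln\frac{2e(\mu+Q)}{pq}\,.
\]
\end{Theorem}
\begin{proof}
Put $\nu=\max\{p,q\}$, so that $pq=\mu\nu$. If $Q\geq\nu/2$, the right-hand side
is at least $\eta(\mu)\geq h(\mu)$ and Lemma~\ref{old} suffices. Assume $Q<\nu/2$.
Rename $X,Y$ as $Z,Z'$ so that $Z$ has frequency $\mu$. Let $E$ be the event that
all other parents are zero. Put $z=P(E)\geq1-Q$, $v=P(Z=1,E)$ and $u=\mu-v$.

The configurations outside $E$ contribute to $g(Y)$ at most
\[
P(E^c)\,\HH(Z|E^c)\leq\phi(u,Q)\leq u+u\ln(1+Q/u)\leq u+\mu\ln(1+Q/\mu)\,.
\]
The single configuration $E$ contributes
\[
\sum_{a,b}P(Z=a,Z'=b,E)\ln\frac{P(Z=a,Z'=b|E)}{P(Z=a|E)\,P(Z'=b|E)}\,.
\]
For both values of $b$ we have $P(Z'=b|E)\geq\nu-Q\geq\nu/2$. So for $a=1$ the
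fraction is at most $2/\nu$, and these terms add up to at most $v\ln(2/\nu)$. For
$a=0$ the fraction is at most $1/P(Z=0|E)$, and these terms add up to at most
$(z-v)\ln\frac{z}{z-v}\leq v$. Hence
$g(Y)\leq\mu+\mu\ln(1+Q/\mu)+\mu\ln(2/\nu)$, which is the claim.
\end{proof}

\section{Limits of pruning}\label{s5}

Let $X$ be binary with frequency $p\in(0,1/2]$. Let $\Pi=\{Y_1,\ldots,Y_k\}$,
$k\geq1$, consist of binary variables with frequencies
$0<q_1\leq\cdots\leq q_k\leq1/2$. (A frequency of zero makes a gain zero.) Put
$\mu_i=\min\{p,q_i\}$ and $Q_i=\sum_{1\leq l\leq k,\,l\neq i}q_l$, and define
\[
B_i=\mu_i\ln\frac{2e(\mu_i+Q_i)}{pq_i}\,,\qquad C_i=\eta(p/i)+3\phi(p,q_i)\,,
\]
\[
\Gamma=\min\{h(p),\,h(q_1),\,B_1,\ldots,B_k,\,C_1,\ldots,C_k\}\,.
\]
The number $\Gamma$ combines the three rules and takes $O(k)$ operations to
compute. We now show that it is the right answer for every choice of marginals.

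The construction starts from parity, the usual example of a function that needs
all its arguments. The work lies in choosing the distribution of the parents. To
match the marginals exactly, we use Jeroslow's description of the parity polytope.

\begin{Lemma}\label{parity} (Jeroslow~\cite{jeroslow}.)
A point $x\in[0,1]^r$ is a convex combination of $0/1$ vectors of even weight if
and only if $\sum_{i\in A}(1-x_i)+\sum_{i\notin A}x_i\geq1$ for every index set
$A$ of odd size.
\end{Lemma}

\begin{Theorem}\label{extremal}
Every joint distribution of binary variables $X,Y_1,\ldots,Y_k$ with the above
frequencies has $\min_ig(Y_i)\leq\Gamma$. Some such distribution, supported on at
most $2^k+1$ points, has $\min_ig(Y_i)\geq\Gamma/128$.
\end{Theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{old}, Theorem~\ref{support}, and
Theorem~\ref{share} with $S=\{Y_1,\ldots,Y_i\}$.

For the construction, give $X$ the index $0$ and put $q_0=p$. A {\em cell} is a
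subset of $\{0,\ldots,k\}$, standing for the joint state in which exactly those
variables equal one. For a non-negative measure on cells, the {\em load} of $i$ is
the mass of the cells containing $i$. We need a probability measure with loads
$q_0,\ldots,q_k$.

Let $j$ be the number of indices $i\geq1$ with $\phi(p,q_i)<\Gamma/4$. These
indices are $1,\ldots,j$. Using $\Gamma\leq C_j$ for the first inequality, we have
\begin{equation}\label{two}
\eta(p/j)\geq\Gamma/4\quad\text{if }j\geq1,\qquad\qquad
\phi(p,q_{j+1})\geq\Gamma/4\quad\text{if }j<k\,.
\end{equation}

\medskip\noindent{\em Step 1: four measures on cells of even size.}
\begin{enumerate}
\item[$\sigma_1$:] Put mass $\min\{q_i,p/j\}$ on $\{0,i\}$ for $1\leq i\leq j$.

\item[$\sigma_2$:] This is zero if $j=k$. Otherwise let $T=\{j+1,\ldots,k\}$ and
$q=q_{j+1}$, and distribute mass $p+q$ over the subsets of $T$. If $q\leq p$,
include each element independently with probability $q/(p+q)$. If $q>p$, spread
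mass $q$ uniformly over the even subsets and mass $p$ uniformly over the odd ones.
Then add the index $0$ to every odd subset.

\item[$\sigma_3$:] Put mass $\frac{pq_l}{2(p+Q_k)}$ on $\{0,l\}$ for $1\leq l<k$,
and mass $\frac{pq_k}{2(p+q_k)}$ on $\{0,k\}$.

\item[$\sigma_4$:] Let $Q=q_1+\cdots+q_k$. If $Q\leq2p$, put mass $q_iq_l/Q$ on
$\{i,l\}$ for $1\leq i<l\leq k$. Otherwise $\sigma_4=0$.
\end{enumerate}
In each measure, the load of every $i\in\{0,\ldots,k\}$ is at most $q_i$. Only
$\sigma_2$ needs a comment. If $q\leq p$, each element of $T$ has load $q$. A
subset is odd with probability at most $1/2$, because $q/(p+q)\leq1/2$, so $0$ has
load at most $(p+q)/2\leq p$. If $q>p$, then $0$ has load $p$, and each element of
$T$ has load $(p+q)/2$, or $p$ when $|T|=1$.

The total masses are at most $\frac12,1,\frac12,\frac12$. Put $\varepsilon=1/16$
and $\sigma=\varepsilon(\sigma_1+\sigma_2+\sigma_3+\sigma_4)$. Then $\sigma$ has
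mass at most $5/32$, and the load $r_i$ still missing at $i$ satisfies
$\frac34q_i\leq r_i\leq q_i$.

\medskip\noindent{\em Step 2: completing the marginals.}
Suppose first that no $r_i$ exceeds the sum of the others. The point $\frac43r$
lies in $[0,\frac23]^{k+1}$. It satisfies the inequalities of Lemma~\ref{parity},
by assumption when $|A|=1$ and because $1-x_i\geq\frac13$ when $|A|\geq3$. So we
can add a measure of mass $3/4$ on even cells with loads $r_i$.

Otherwise there is a unique {\em dominant} index $d\in\{0,\ldots,k\}$ with
$r_d>\sum_{l\neq d}r_l$. Add mass $r_l$ to $\{d,l\}$ for every $l\neq d$, and mass
$r_d-\sum_{l\neq d}r_l$ to $\{d\}$. The added mass is $r_d\leq1/2$.

In both cases, put the remaining mass, which is at least $3/32>\varepsilon$, on
$\emptyset$. The loads are now exact. The only odd cell that can have positive mass
is $\{d\}$, so the support has at most $2^k+1$ points.

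Fix $i\geq1$. The gain $g(Y_i)$ is a sum of non-negative contributions, one for
each $\rho\subseteq\{1,\ldots,k\}\setminus\{i\}$. The contribution of $\rho$ comes
from the $2\times2$ table with cells $\rho$, $\rho\cup\{0\}$, $\rho\cup\{i\}$,
$\rho\cup\{0,i\}$. Unless $\{d\}$ is among them, only the two even cells are
occupied. These are diagonally opposite, so the contribution is $\phi$ of their
two masses.

\medskip\noindent{\em Step 3: the gain when neither $0$ nor $i$ is dominant.}
Here $\{d\}$, if it exists, lies only in the table $\rho=\{d\}$. If $i\leq j$, the
table $\rho=\emptyset$ contributes at least
\[
\varepsilon\,\phi(1,\min\{q_i,p/j\})\geq\varepsilon\min\{\eta(q_i),\eta(p/j)\}
\geq\varepsilon\Gamma/4\,,
\]
by Lemma~\ref{phi}(iii), the bound $\eta(q_i)\geq h(q_1)\geq\Gamma$,
and~\eqref{two}.

If $i>j$, consider the tables $\rho\subseteq T\setminus\{i\}$. The measure
$\sigma_2$ gives their even cells the masses $\pi(\rho)p$ and $\pi(\rho)q$, in some
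order. Here $\pi$ is the law of a random subset of $T\setminus\{i\}$ that contains
each element independently with probability $\min\{q/(p+q),1/2\}$. The table
$\rho=\{d\}$, if present, has $\pi(\rho)\leq1/2$. By~\eqref{two},
\[
g(Y_i)\geq\frac\varepsilon2\,\phi(p,q)\geq\frac{\varepsilon\Gamma}{8}=\frac{\Gamma}{128}\,.
\]

\medskip\noindent{\em Step 4: the gain when $d\in\{0,i\}$.}
Write $\{0,i\}=\{d,d'\}$, $\mu=\mu_i$, $\nu=\max\{p,q_i\}$ and $x=Q_i/\mu$, so that
$B_i=\mu\ln(2e/\nu)+\mu\ln(1+x)$. We recover the two summands separately.

In the table $\rho=\emptyset$, the cell $\{d'\}$ has mass zero, $\{d,d'\}$ has mass
at least $r_{d'}\geq\frac34\mu$, and $\emptyset$ has mass at least $\varepsilon$.
The cells containing $d$ have total mass at most $\nu$. Write the contribution as
a weighted sum of Kullback--Leibler divergences, one for each value of variable
$d'$, and keep only the value one. This gives at least
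\[
\frac34\mu\ln\left(1+\frac\varepsilon\nu\right)
\geq\frac{3\varepsilon}4\mu\ln\left(1+\frac1\nu\right)
\geq\frac\varepsilon4\mu\ln\frac{2e}\nu\,,
\]
by concavity of the logarithm and because $(1+y)^3\geq2ey$ for $y\geq2$.

Next take a table $\rho=\{l\}$ with $l\notin\{0,i\}$. Its even cells are $\{d,l\}$
and $\{d',l\}$. The first has mass at least $r_l\geq\frac34q_l$. We claim that the
second has mass at least $\frac\varepsilon2\,q_l/(1+x)$.
\begin{itemize}
\item If $d=0$, dominance gives $p\geq\frac34Q$. So $\varepsilon\sigma_4$ puts mass
$\varepsilon q_lq_i/(q_i+Q_i)$ on $\{i,l\}$, and $q_i\geq\mu$.
\item If $d=i$, then $\varepsilon\sigma_3$ puts mass at least
$\frac\varepsilon2q_lp/(p+Q_i)$ on $\{0,l\}$, and $p\geq\mu$. This uses
$Q_i\geq Q_k$ when $l<k$, and $Q_i\geq q_k$ when $l=k$.
\end{itemize}
By Lemma~\ref{phi}(i) and (iii), these tables together contribute at least
\[
\frac\varepsilon2\,Q_i\,\eta\!\left(\frac1{1+x}\right)
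=\frac\varepsilon2\,\mu\,\frac{x+x\ln(1+x)}{1+x}
\geq\frac\varepsilon2\,\mu\ln(1+x)\,,
\]
where the last step uses $x\geq\ln(1+x)$. Hence
$g(Y_i)\geq\varepsilon B_i/4\geq\Gamma/64$.
\end{proof}

To turn this distribution into data we must round it. The rounding error is of the
same order as the BIC penalty, so no separate assumption on the sample size is
needed.

\begin{Theorem}\label{complete}
Let $X,Y_1,\ldots,Y_k$ be binary, and let $Np,Nq_1,\ldots,Nq_k$ be integers.
\begin{enumerate}
\item[(a)] If $N\Gamma\leq2^{k-2}\ln N$, then $\Pi\notin L_X$ in every data set
with $N$ rows and these frequencies.
\item[(b)] If $N\Gamma\geq2^{k+9}\ln N$, then $\Pi\in L_X$ in some data set with
$N$ rows and exactly these frequencies.
\end{enumerate}
\end{Theorem}
\begin{proof}
Part (a) follows from Theorem~\ref{extremal} and Lemma~\ref{gain}(a).

For (b), note that $\Gamma\leq\ln2$ forces $N\geq2^{10}$. Let $P^*$ be the
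distribution of Theorem~\ref{extremal}, and take $\lfloor NP^*(c)\rfloor$ copies of
each cell $c$. The number $R$ of missing rows is a sum of at most $2^k+1$
fractional parts, so $R\leq2^k$. The number of ones missing from any column is an
integer between $0$ and $R$. We can therefore fill $R$ more rows, column by column,
so that all frequencies are exact.

For a measure $\omega$ on cells and $\Lambda\subseteq\Pi$, put
\[
F_\Lambda(\omega)=\sum_{\rho\in\Omega_\Lambda}
\phi\big(\omega(X=0,\Lambda=\rho),\,\omega(X=1,\Lambda=\rho)\big)\,.
\]
When $\omega$ has mass $N$, this is $N\cdot\HH(X|\Lambda)$ under $\omega/N$.
Suppose that mass $t\leq1$ is added to one cell and the total stays at most $N$.
By concavity, $0\leq\phi(a+t,b)-\phi(a,b)\leq\phi(t,b)$. So $F_\Lambda$ grows by an
amount between $0$ and $\phi(t,N-t)\leq N\eta(1/N)=1+\ln N$.

Rounding down thus lowers $F_{\Pi\setminus\{Y_i\}}-F_\Pi$ by at most
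$(2^k+1)(1+\ln N)$, and filling lowers it by at most $2^k(1+\ln N)$. The total is
at most $3\cdot2^k\ln N$. In the resulting data set,
\[
Ng(Y_i)\geq N\Gamma/128-3\cdot2^k\ln N\geq2^k\ln N
\]
for all $i$, and Lemma~\ref{gain}(b) applies.
\end{proof}

Since the penalty doubles with each parent, a constant factor amounts to a
constant number of parents.

\begin{Corollary}\label{fourteen}
Fix $N$ and the marginal counts of $n$ non-constant binary variables, one of which
is $X$. Suppose that Theorem~\ref{complete}(a) fails to prune some parent set of
size $k$. Then in some data set with these counts, $L_X$ contains a set of size at
least $k-14$.
\end{Corollary}
\begin{proof}
Since $\emptyset\in L_X$, assume $k\geq15$. Delete the $13$ rarest parents, and let
$\Gamma'$ be the value for the remaining set. After renumbering, $h(q_1)$ and the
$C_i$ have not decreased. For a remaining parent, $Q_i$ shrinks by a factor of at
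most $14$, so $B_i$ drops by at most $\mu_i\ln14$. Its new value is at least
$\mu_i\ln(4e)$, hence at least a third of the old one. Thus
$N\Gamma'\geq N\Gamma/3>2^{(k-13)+9}\ln N$. Apply Theorem~\ref{complete}(b), and
fill the other columns in any way that respects their counts.
\end{proof}

When all variables obey one bound on their frequencies, the constants are much
smaller and the lower bound holds for optimal DAGs themselves.

\begin{Theorem}\label{degree}
Let $m\geq64$ and $N\geq2m$ be integers. Consider data sets with $N$ rows in which
every variable differs from its mode in at most $m$ rows.
\begin{enumerate}
\item[(a)] In every such data set, with any numbers of states, all members of all
lists $L_X$ have fewer than $\log_2m-\log_2\log_2m+4$ elements. Hence so do all
parent sets of some optimal DAG.
\item[(b)] In some such data set of binary variables, every optimal DAG has a node
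with more than $\log_2m-\log_2\log_2m$ parents.
\end{enumerate}
\end{Theorem}
\begin{proof}
Put $s=\log_2m$. Then $6\leq s\leq\sqrt m$ and $m/s>8$.

(a) Let $\Pi\in L_X$ have size $k\geq1$, and let $r=|\Omega_X|$. Apply
Lemma~\ref{gain}(a), and Theorem~\ref{share} with $S=\Pi$ and $p=q=m/N$:
\[
(r-1)2^{k-2}\ln N<\frac mk\ln\frac{eNk}{m}+2.35\,m+m\ln(r-1)\,.
\]
Since $\ln(r-1)\leq r-2$, dividing by $r-1$ gives
\begin{equation}\label{test}
2^{k-2}\ln N<\frac mk\ln\frac Nm+\left(2.35+\frac{\ln(ek)}k\right)m\,.
\end{equation}
Suppose that $2^k\geq16m/s$. Then $k\geq8$ and $k\geq s/2$, so the right-hand side
is at most $\frac{2m}s\ln\frac Nm+2.74\,m$. The left-hand side is at least
$\frac{4m}s\ln N=\frac{4m}s\ln\frac Nm+(4\ln2)m$. As $4\ln2>2.77$, this is a
contradiction.

(b) Choose $k$ with $2^{k-1}\leq m/s<2^k$. Then $4\leq k\leq s-1$. We use $k+1$
binary variables, and data that are symmetric in them and consist of rows of even
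weight. All gains $g$, for any child with the other $k$ variables as parents, are
then equal, and each $2\times2$ table contributes $\phi$ of its two even cells. It
suffices to show that $Ng\geq(m/s)\ln N$. Indeed, by Lemma~\ref{gain}(b) the full
parent set is then the unique best one for every variable. A sink can take any
parents without creating a cycle, so a sink of an optimal DAG has $k$ parents.

If $N\leq m^{3/2}$, take $c=\lfloor m/2^{k-1}\rfloor\geq6$ copies of each of the
$2^k$ even rows. These are at most $2m$ rows; pad with zero rows. Each column has
$2^{k-1}c\in[6m/7,m]$ ones, and
\[
Ng\geq2^{k-1}\phi(c,c)\geq\tfrac{12}7\,m\ln2\geq(m/s)\ln N\,.
\]

If $N>m^{3/2}$, take $t=\lfloor m/k\rfloor$ copies of each row of weight two, and
pad with $z$ zero rows. Each column has $kt\leq m$ ones. Also
$z\geq N-sm/2\geq N/2$, so $z/t\geq N/m$. Moreover $t\geq m/(s-1)-1\geq m/s$ and
$2(k-1)t\geq\frac32(m-k)\geq m$. Therefore
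\[
Ng=\phi(t,z)+(k-1)\phi(t,t)\geq\frac ms\ln\frac Nm+m\ln2=\frac ms\ln N\,.\qedhere
\]
\end{proof}

For binary variables with exactly $m$ ones each and $N\geq m^2$,
bound~\eqref{oldbound} is at least $\log_2m$, because $Nh(m/N)\geq m\ln(N/m)$. It
then exceeds the truth by more than $\log_2\log_2m-4$ parents. On nearly balanced
data~\eqref{oldbound} can be the smaller bound, so both should be used.

\section{Examples}\label{s6}

We begin with a case that can be settled exactly. Let $N=10^6$ and let all
variables be binary with at most $m=1000$ ones. For counts equal to $m$,
bound~\eqref{oldbound} allows $11$ parents. Inequality~\eqref{test} fails at
$k=10$, where its sides are about $3537$ and $3371$, and it fails for larger $k$
too. So $9$ parents suffice. With $n=1000$ variables, the smaller bound leaves
about $8900$ times fewer parent sets.

Nine parents can also be necessary. Take ten variables, $111$ copies of each row
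of weight two, and $995005$ zero rows. Deleting one of nine parents costs
$\phi(111,995005)+8\phi(111,111)>2350$ in log-likelihood and saves $128\ln N<1769$.
Deleting two or more costs at least $\phi(222,995116)+7\phi(111,222)>3570$ and
saves less than $256\ln N<3537$. So a sink of an optimal DAG has nine parents.

Table~\ref{tab} shows that none of the three rules can be omitted. Its three rows
have the same value of~\eqref{oldbound}, yet the true limits differ by unbounded
amounts. In particular, raising the entropy of the child can {\em lower} the number
of parents that it can have. The second column follows by substitution in the
definition of $\Gamma$, and the last follows from Theorem~\ref{complete}.

\begin{table}[ht]
\centering
\begin{tabular}{lllcl}\toprule
Ones in $X$ & $N\Gamma$ & Decisive rule & Bound~\eqref{oldbound} & Largest possible size in $L_X$\\\midrule
$m$ & $\Theta(m)$ & Theorem~\ref{share} & $s+1$ & $s-\log_2s+O(1)$\\
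$ms$ & $\Theta(ms)$ & Lemma~\ref{old} & $s+1$ & $s+O(1)$\\
$N/2$ & $\Theta(m\ln s)$ & Theorem~\ref{support} & $s+1$ & $s-\log_2s+\log_2\log_2s+O(1)$\\\bottomrule
\end{tabular}
\caption{Binary data with $N=m^2$ rows, where $m=2^s\to\infty$ and every candidate
parent has $m$ ones. The order of $N\Gamma$ is for $s/2\leq k\leq s+1$. In the first
and last rows only the named rule gives the right order. In the middle row the
entropy rule already does, and on balanced data it gives the smallest of the three
bounds.}\label{tab}
\end{table}

Finally, the new bounds can beat even the conditional entropy rules
of~\cite{source}, which read joint counts. Let $m=2^s$ and $N=2m^2$. Choose $m$
disjoint blocks of $m$ rows, and take two copies of the indicator of each block, so
that $n=2m$. Fix $X$. Let $\Pi$ consist of $k=s-1$ columns from distinct blocks
other than that of $X$. For $\Pi'\subsetneq\Pi$ and
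$Z\in\{X\}\cup(\Pi\setminus\Pi')$,
\[
N\cdot\HH(Z|\Pi')\geq\phi(m,m^2)\geq m\ln m>\frac m4\ln N=|\PL(X|\Pi)|\,.
\]
So no rule of~\cite{source} prunes $\Pi$. Subtracting the entropy of $X$ given all
other variables does not help, because that entropy is zero. There are
$2^k\binom{m-1}k=(1-o(1))\,n^k/k!$ such sets. Theorem~\ref{degree} leaves only
$(1+o(1))\,n^{k'}/k'!$ sets, with $k'<s-\log_2s+4$. On these data it reduces the
search by the superpolynomial factor $n^{(1-o(1))\log_2\log_2n}$.

\section{Conclusions}\label{s7}

For binary variables and rules that read only marginals, the informal conjecture
of~\cite{source} now has a precise answer. Two further bounds exist, and each can
save an unbounded number of parents when variables are rare. Once they are added,
at most a constant factor in the penalty remains to be gained. On sparse data with
$m\geq64$ and $N\geq2m$, the worst-case in-degree of optimal networks is
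determined to within four.

Theorem~\ref{complete} has three limitations. Its factor $2^{11}$ has not been
optimized and leaves room for improvements that would matter on small data sets. It
covers only binary variables. It also concerns the lists $L_X$, so it does not
exclude rules that use acyclicity to discard a set that beats all its subsets;
only Theorem~\ref{degree}(b) applies to those as well. We have not measured the
effect of the new rules on real data.

\end{document}
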